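# Score Decomposition, Manifold Certification and Dimension Estimation of Diffusion Models on Arbitrary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models are increasingly used to measure the intrinsic dimension of data. Existing guarantees for this use assume that the data lie on manifolds, so they cannot tell us whether that assumption is true. This paper proves a converse. An arbitrary distribution is a countable mixture of densities on $C^1$ manifolds if and only if, at almost every data point, the normalized bias of its optimal denoiser is square integrable over logarithmic noise levels. At a fixed noise level, the bias and the slope of the denoising loss bound the distance between the score and that of a linear subspace. This yields a test of local flatness that tolerates $L^2$ score error and whose number of score evaluations is free of the ambient dimension. Finally, for every distribution, the normalized denoising loss at a typical point can converge only to an integer.

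## 1 Introduction

Diffusion models are trained to generate data, and they have found a second use as instruments for measuring its geometry. Local intrinsic dimension is now estimated from the span of score vectors (Stanczuk et al., 2022), from the divergence of the score (Kamkari et al., 2024), and from the denoising loss (Yeats et al., 2025).

The mechanism is clearest for data on a linear subspace. Chen, Huang, Zhao and Wang (2023) show that the score then splits into two components. The on-support component carries the latent distribution. The orthogonal component is linear and dominates as the noise vanishes. The denoiser therefore behaves like an orthogonal projection, and the estimators above read off its rank.

This reasoning goes from geometry to the score. A practitioner has the score and wants to learn the geometry. The data might be fractal, or might have no stable dimension, and the estimators would still return a number. Two questions follow.

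*Q1. Can score evaluations certify that the subspace decomposition holds locally, without a geometric assumption on the data? How many evaluations suffice?*

*Q2. Which property of the score is equivalent to the manifold hypothesis? What can the denoising loss converge to when the hypothesis fails?*

We answer both through the bias of the denoiser. A projection sends independent noisy copies of a data point to outputs whose mean is that point. We show that this weak consequence of the decomposition, tracked across noise levels, forces the whole decomposition. Our contributions are the following.

- We prove a converse of the score decomposition at a fixed noise level, for every distribution (Theorem 1). It gives a test that uses four evaluations of a learned score per data point. The number of points is polynomial in the root mean square of the normalized denoising loss, which is about $d$ for $d$-dimensional manifold data (Corollary 1).

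- We show that the manifold hypothesis is equivalent to square integrability of the bias (Theorem 2). No dimension is specified in advance, and no density, doubling, moment or reach condition is imposed. Under the hypothesis, the three estimators above are consistent almost everywhere, with measurable densities and intersecting manifolds allowed.

- We show that the normalized denoising loss has only integer limits, almost everywhere (Theorem 3). Its convergence alone does not imply the manifold hypothesis (Example 2).

### 1.1 Related work

Stanczuk et al. (2022) show that the score is asymptotically normal to a smooth data manifold. Kamkari et al. (2024) justify their FLIPD estimator on affine subspaces, and Leung et al. (2025) extend the result to disjoint unions of smooth manifolds. Yeats et al. (2025) bound the denoising loss from below by the local dimension. Martinez et al. (2026) prove consistency with learned scores on stratified spaces, and Seo et al. (2026) study minimax rates for Fokker–Planck estimators. To our knowledge, this literature takes manifold structure as a hypothesis and contains no converse.

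Fefferman, Mitter and Narayanan (2016) test the manifold hypothesis from samples alone, with a sample size exponential in the intrinsic dimension. Their test fits a global manifold of bounded reach. Ours is local and assumes an accurate score.

In geometric measure theory, our version of the manifold hypothesis is called rectifiability. The closest criteria use square functions of odd kernels or centers of mass. Mayboroda and Volberg (2009) work with sets of finite Hausdorff measure, and Villa (2022) with Ahlfors regular measures. Azzam, Tolsa and Toro (2020) treat pointwise doubling measures, and Dąbrowski (2021) treats general measures. Those last two criteria compare the measure with a best-fitting flat measure of a given dimension. Our criterion involves neither a plane nor a dimension. Theorem 3 is an analogue of Marstrand's (1964) density theorem, and its proof adapts the analyticity argument of Kirchheim and Preiss (2002).

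Wu and Verdú (2011) study the data-averaged denoising loss under the name MMSE dimension. Our calculations build on the derivative of the MMSE (Guo et al., 2011), the mismatched estimation identity (Verdú, 2010), and the covariance equation of stochastic localization (Eldan, 2013). We derive the forms we need.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $\mathbb B(x,\rho)$ for a closed ball. Projectors are orthogonal, and $\mathcal H^d$ is $d$-dimensional Hausdorff measure. For a measure $\nu$, its image under $x'\mapsto(x'-x)/\sigma$ is $\nu_{x,\sigma}$. A bar denotes an average over the data distribution.

## 2 Preliminaries

**Forward process and denoiser.** Let $X\sim\mu$, where $\mu$ is any Borel probability measure on $\mathbb R^D$. Let $Z\sim\mathsf N(0,I)$ be independent of $X$. We index noise by its log signal-to-noise ratio $u$:
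$$\sigma=e^{-u/2},\qquad Y=X+\sigma Z .$$
The variance preserving process differs from this one by a rescaling. Let $p_\sigma$ be the density of $Y$. The optimal denoiser is $m_\sigma(y)=y+\sigma^2\nabla\log p_\sigma(y)$, and its normalized residual is
$$r_u(x,z)=\frac{m_\sigma(x+\sigma z)-x}{\sigma}=z+\sigma\nabla\log p_\sigma(x+\sigma z).$$
The *loss* and *squared bias* at $x$ are
$$R_u(x)=\mathbb E_Z|r_u(x,Z)|^2,\qquad B_u(x)=|\mathbb E_Z\,r_u(x,Z)|^2 .$$
If $Z'$ is an independent copy of $Z$, then $B_u(x)=\mathbb E\langle r_u(x,Z),r_u(x,Z')\rangle$. Two score evaluations thus give an unbiased estimate of $B_u(x)$.

**Dimension estimators.** With the exact score, the loss estimator is $R_u(x)$. FLIPD is
$$\mathsf F_u(x)=D+\sigma\,\partial_\sigma\log p_\sigma(x).$$
The normal bundle estimator counts the small eigenvalues of
$$\mathsf N_u(x)=\mathbb E_Z\big[(r_u(x,Z)-Z)(r_u(x,Z)-Z)^\top\big].$$

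**Manifold hypothesis.** We say that $\mu$ satisfies the manifold hypothesis on a Borel set $E$ if, up to a $\mu$-null set, $E$ is a countable union of Borel sets $E_i$ such that:

- $E_i$ lies in an embedded $C^1$ submanifold $\mathcal M_i$ of some dimension $d_i\in\{0,\dots,D\}$;
- $\mu|_{E_i}$ has a density with respect to $\mathcal H^{d_i}|_{\mathcal M_i}$.

The definition covers densities on stratified spaces and the output laws of ReLU generators with Gaussian inputs.

## 3 Residual decomposition

We start from the subspace case.

**Lemma 1** (Chen et al., 2023, Lemma 1, rescaled). *Let $\mu$ be the image of a measure $\mu^0$ on $\mathbb R^d$ under a matrix $U\in\mathbb R^{D\times d}$ with orthonormal columns. Then*
$$\nabla\log p_\sigma(y)=U\nabla\log p^0_\sigma(U^\top y)-\sigma^{-2}(I-UU^\top)y .$$
*Consequently, $r_u(Ua,z)=U\,r_u^0(a,U^\top z)$.*

When the on-support score is small relative to $1/\sigma$, the residual is close to $UU^\top z$. For general data, we measure the failure of this approximation by
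$$\Delta_{d,u}(x)=\min_{P\text{ a projector of rank }d}\ \mathbb E_Z|r_u(x,Z)-PZ|^2 .$$

The Jacobian $J=\nabla_z r_u$ equals $\operatorname{Cov}(Z\mid Y)$, so it is positive semidefinite. Let $A_u(x)=\mathbb E_ZJ$. Expand the residual in Hermite polynomials of $z$:
$$r_u(x,z)=\underbrace{b_u(x)}_{\text{bias}}+\underbrace{A_u(x)z}_{\text{linear part}}+\underbrace{\textstyle\sum_{k\ge2}r^{(k)}_u(x,z)}_{\text{nonlinear part}}. \tag{1}$$
We measure the last part by
$$W_u(x)=\sum_{k\ge2}(k-1)\,\mathbb E_Z|r^{(k)}_u(x,Z)|^2 .$$

**Lemma 2** (Balance law). *For every $\mu$, we have $0\le\bar R_u\le D$ and*
$$\partial_u\bar R_u=\bar B_u-\bar W_u .$$

The proofs are in Appendix A. By Lemma 2, any nonlinearity of the denoiser must be matched by bias or by a drop in the loss. In particular,
$$\mathcal E(u):=2\int_u^{u+1}\bar B_v\,dv+\bar R_u-\bar R_{u+1}=\int_u^{u+1}(\bar B_v+\bar W_v)\,dv. \tag{2}$$
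The first expression needs only score values. The second controls the fluctuation of the Jacobian.

**Example 1.** In Lemma 1, suppose $\mu^0$ has Fisher information $I_0<\infty$. The Fisher information $I_\sigma$ of $p^0_\sigma$ is at most $I_0$. Lemma 1 gives $\bar B_u\le\sigma^2I_\sigma$ and $\bar R_u=d-\sigma^2I_\sigma$. Hence $\mathcal E(u)\le3\sigma^2I_0$.

## 4 Flatness certification

### 4.1 A converse of the score decomposition

Given $Y$, draw $X'$ from the posterior distribution, independently of $X$. This is the neighbor of $X$ that an exact diffusion model produces by adding noise and running the backward process.

**Theorem 1.** *Let $\mu$ be arbitrary and fix $u$. Set*
$$\epsilon=2\bar B_u-\partial_u\bar R_u\ \ge0,\qquad K_u=\big(\mathbb E|r_u(X,Z)|^4\big)^{1/2},\qquad \theta_u=\epsilon+K_u\sqrt{2\epsilon}.$$
*Let $P(x)$ project onto the eigenvectors of $A_u(x)$ whose eigenvalues exceed $1/2$.*

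**1).** *The score is close to the orthogonal score of a subspace:*
$$\mathbb E\big|\nabla\log p_\sigma(Y)+\sigma^{-2}(I-P(X))(Y-X)\big|^2\le3\theta_u/\sigma^2 .$$

**2).** *The data stay near that subspace:*
$$\mathbb E\big|(I-P(X))(X'-X)\big|^2\le7\theta_u\sigma^2 .$$
*They also spread along it. Every unit vector $v$ in the range of $P(x)$ satisfies $\mathbb E[\langle v,X'-X\rangle^2\mid X=x]\ge\frac34\sigma^2$.*

**3).** *The loss estimates its dimension:*
$$\mathbb E\big|R_u(X)-\operatorname{rank}P(X)\big|\le2\sqrt{3K_u\theta_u}+3\theta_u .$$

The proof is in Appendix B.1.

**No ambient dimension.** The only size parameter is $K_u$. If $N$ balls of radius $\sigma$ cover the support, then $K_u=O(1+\log N)$; see Appendix B.3. Under the manifold hypothesis, $K_u^2$ tends to the data average of $d_i(d_i+2)$ as $u\to\infty$.

**Local ranks.** The rank of $P(x)$ may vary with $x$. Data with several components of different dimensions need no separate treatment.

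### 4.2 Certification with a learned score

Let $\hat r_v$ be the residual of a learned score. Draw a data point $X$, a level $V$ uniformly from $[u,u+1]$, and Gaussian vectors $Z,Z'$, all independently. Compute
$$2\langle\hat r_V(X,Z),\hat r_V(X,Z')\rangle+|\hat r_u(X,Z)|^2-|\hat r_{u+1}(X,Z)|^2 . \tag{3}$$
Let $\hat{\mathcal E}$ be the average of $n$ independent copies of (3).

**Corollary 1.** *There are absolute constants $C,c>0$ with the following property. Let $K\ge1$ and $\delta\in(0,1]$. Suppose that, for all $v\in[u,u+1]$,*
$$K_v\le K,\qquad \big(\mathbb E|\hat r_v-r_v|^2\big)^{1/2}\le c\,\delta^2K^{-5/2}.$$
*Take $n\ge CK^6\delta^{-4}$, and accept when $\hat{\mathcal E}\le\delta^2/(16K^2)$. With probability at least $9/10$, the test accepts if $\mathcal E(u)\le\delta^2/(32K^2)$, and rejects if $\int_u^{u+1}\theta_v\,dv>\delta$.*

Acceptance thus certifies Theorem 1 on average over the window. No derivative of the network is used or assumed accurate. Under the manifold hypothesis, $\mathcal E(u)\to0$ by Theorem 2 below, so the acceptance condition holds at all sufficiently small noise levels.

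## 5 Manifold characterization and dimension estimation

We now let the noise vanish. Summing the bias over all levels gives an exact criterion.

**Theorem 2.** *Let $\mu$ be any probability measure on $\mathbb R^D$, and let $E$ be a Borel set. The following are equivalent.*

**1).** *$\mu$ satisfies the manifold hypothesis on $E$.*

**2).** *For $\mu$-almost every $x\in E$, $\ \int_0^\infty B_u(x)\,du<\infty$.*

**3).** *For $\mu$-almost every $x\in E$, there is an integer $d$ with $\int_0^\infty\Delta_{d,u}(x)\,du<\infty$.*

*Suppose these hold, and let $P_x$ project onto the tangent space of $\mathcal M_i$ at $x$. For almost every $x\in E_i$, as $u\to\infty$,*
$$\mathbb E_Z|r_u(x,Z)-P_xZ|^2\to0,\qquad R_u(x)\to d_i,\qquad \mathsf F_u(x)\to d_i,\qquad \mathsf N_u(x)\to I-P_x .$$

The proof is in Appendices C.1–C.4.

**The manifold part of a distribution.** The set $\{x:\int_0^\infty B_u(x)\,du<\infty\}$ is, up to null sets, the largest set on which the hypothesis holds. The criterion separates manifold data from other data even when their supports overlap.

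**Learned scores.** Suppose $\int_0^\infty\mathbb E|\hat r_u-r_u|^2du<\infty$. This integral is the likelihood-weighted excess score matching loss. By the triangle inequality, items 2 and 3 are unchanged when $\hat r$ replaces $r$.

Our last theorem restricts the loss estimator on all remaining distributions.

**Theorem 3.** *For any probability measure $\mu$ on $\mathbb R^D$ and $\mu$-almost every $x$, if $\lim_{u\to\infty}R_u(x)$ exists, then it belongs to $\{0,1,\dots,D\}$.*

The proof is in Appendix C.5. At a typical point, the loss therefore never converges to a fractional dimension. An integer limit is still weaker than the manifold hypothesis.

**Example 2.** Let $\mu$ be the Riesz product $\prod_{k\ge1}(1+a_k\cos(4^kx))\,dx/2\pi$ on $[0,2\pi]$, with $a_k=1/(2\sqrt k)$. It is nonatomic, and it is singular because $\sum a_k^2=\infty$ (Zygmund, 1959, Chapter V). By Theorem 2, its bias integral diverges almost everywhere.

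Let $h_n$ be the product of the first $n$ factors. Then $\sup|(\log h_n)'|=o(4^n)$, and the remaining factors define a measure of period $2\pi4^{-n}$. Choose $n=n(\sigma)$ so that $4^n\sigma\to\infty$ while $\sigma\sup|(\log h_n)'|\to0$. At every interior point, suitable multiples of $\mu_{x,\sigma}$ then converge to Lebesgue measure. Lemmas 8 and 9 give $R_u(x)\to1$ and $\mathsf F_u(x)\to1$.

## 6 Proof sketch of main results

This section outlines the arguments. Complete proofs are in the appendices.

### 6.1 Proof sketch of Theorem 1

The balance law makes the bias and nonlinear parts of (1) small, so $r\approx AZ$ and $J\approx A$. Bayes' rule gives $\mathbb E[rr^\top\mid Y]=J$, which then suggests $A^2\approx A$. Testing the identity against $J-I$ gives the required quantitative bound.

### 6.2 Proof sketch of Theorem 2

The main implication is from item 2 to item 1.

- **Localization.** Conditioning $\mu$ on a set changes the residual by a square integrable amount. We may thus assume that the *average* bias integral is finite. The balance law then makes $W$ integrable.
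- **Projectors.** At each point, $A_u$ solves a perturbed logistic equation $\partial_uA\approx A-A^2$. Its eigenvalues converge to $0$ or $1$, which gives item 3.
- **A fixed tangent plane.** The eigenvectors could still rotate forever. A weighted matrix version of the balance law excludes this, and the data lie on Lipschitz graphs.
- **A density.** A singular part on such a graph would have too little entropy for its denoising loss.

### 6.3 Proof sketch of Theorem 3

Zooming in at a typical point with limit $s$ gives a measure whose loss equals $s$ throughout its support. The loss is analytic in the point. If $s$ is below the ambient dimension, minimaxity prevents it from equaling $s$ everywhere. Zooming in again gives a measure on a hyperplane, and Lemma 1 lowers the ambient dimension.

## 7 Conclusion and discussion

The subspace score decomposition has a converse. The bias of the optimal denoiser characterizes the manifold hypothesis, and together with the loss curve it certifies flatness at a given noise level.

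**What the finite test certifies.** Corollary 1 certifies local flatness in mean square. It does not construct a global manifold of prescribed reach. Theorem 2 concerns arbitrarily small noise and is not a finite procedure.

**Cost of the score.** The test assumes bounds on the score error and on $K$, and it does not count the data used for training. We do not claim that its exponents are optimal.

## A Omitted proofs in Section 3

The pointwise definitions extend to any nonzero measure $\nu$ of polynomial growth. Set
$$\psi_u(x,z)=\log\int e^{\langle z,\xi\rangle-|\xi|^2/2}\,\nu_{x,\sigma}(d\xi).$$
Then $r=\nabla_z\psi$ and $J=\nabla_z^2\psi$ are the mean and covariance of the tilted law in this integral. We add a superscript when the measure needs naming. By Lemma 8, all derivatives of $\psi$ grow polynomially in $z$, locally uniformly in $(x,u)$. This justifies the differentiations and Gaussian integrations by parts below.

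### A.1 Proof of Lemma 1

Since $|y-Ua|^2=|U^\top y-a|^2+|(I-UU^\top)y|^2$, the density $p_\sigma(y)$ is proportional to
$$p^0_\sigma(U^\top y)\exp\big(-|(I-UU^\top)y|^2/2\sigma^2\big).$$
Take the logarithmic gradient, then substitute $y=Ua+\sigma z$. The calculation also applies to measures of polynomial growth. ∎

### A.2 Pointwise identities

Write $S=\mathbb E_Z[rr^\top]$ and $\Theta=J(J-rr^\top)+(J-rr^\top)J$.

**Lemma 3.** *At every $x$,*
$$\partial_u\mathbb E_Z\psi=-R/2, \tag{4}$$
$$\partial_uA=A-A^2-\mathbb E_Z[(J-A)rZ^\top], \tag{5}$$
$$\partial_uS=G+\mathbb E_Z\Theta, \tag{6}$$
*where $\operatorname{tr}G=B-W$ and $\|G\|\le B+W$. Moreover, $Q:=S-A^2$ is positive semidefinite, and*
$$\operatorname{tr}Q\le B+W,\qquad \mathbb E_Z\|J-A\|^2\le2W . \tag{7}$$
*Every projector $P$ satisfies*
$$\mathbb E_Z|r-PZ|^2=\operatorname{tr}Q+\|A-P\|^2 . \tag{8}$$

*Proof.* Let $\mathcal L=\sum_i(\partial_{z_i}^2-z_i\partial_{z_i})$. Since $\xi=e^{u/2}(x'-x)$, differentiation gives
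$$\partial_u\psi=\tfrac12\big(\langle z,r\rangle-|r|^2-\operatorname{tr}J\big)=-\tfrac12\mathcal L\psi-\tfrac12|r|^2 .$$
Taking expectations proves (4). Taking gradients gives
$$\partial_ur=\tfrac12r-\tfrac12\mathcal Lr-Jr .$$
Integration by parts yields
$$\mathbb E_Z[rZ^\top]=A,\qquad \mathbb E_Z[(\mathcal Lr)Z^\top]=-A,\qquad \mathbb E_Z[(\mathcal Lr)r^\top]=-\mathbb E_ZJ^2 .$$
These imply (5), and they imply (6) with $G=S-\mathbb E_ZJ^2$.

Let $M_k\succeq0$ be the second moment matrix of the degree-$k$ Hermite component of $r$. Then $M_0=bb^\top$, $M_1=A^2$, $S=\sum_kM_k$ and $\mathbb E_ZJ^2=\sum_kkM_k$. Therefore
$$G=M_0-\sum_{k\ge2}(k-1)M_k,\qquad Q=M_0+\sum_{k\ge2}M_k,\qquad \mathbb E_Z\|J-A\|^2=\sum_{k\ge2}k\operatorname{tr}M_k .$$
The bounds follow from $1\le k-1$ and $k\le2(k-1)$. Orthogonality of the components gives (8). ∎

### A.3 Proof of Lemma 2

For $X\sim\mu$, we have $r=Z-\mathbb E[Z\mid Y]$. Hence, for $p\ge1$,
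$$\mathbb E[r\mid Y]=0,\qquad \mathbb E[rr^\top\mid Y]=J,\qquad \mathbb E[|r|^p\mid Y]\le2^p\,\mathbb E[|Z|^p\mid Y]. \tag{9}$$
Thus $\bar R\le D$, and all moments of $r$ and $J$ are bounded uniformly in $u$. In particular, $\bar B_u$ and $\bar W_u$ are continuous by uniform integrability.

Since $J$ is a function of $Y$, (9) gives $\mathbb E[\Theta\mid Y]=0$. Integrate the trace of (6) over $x$ and over an interval of $u$. ∎

## B Omitted proofs in Section 4

### B.1 Proof of Theorem 1

By Lemma 2, $\epsilon=\bar B+\bar W$. Let $\lambda_i\ge0$ be the eigenvalues of $A(x)$, and put
$$\gamma(x)=\sum_i\lambda_i(1-\lambda_i)^2 .$$
By (9),
$$0=\mathbb E\langle J-I,\,rr^\top-J\rangle=\mathbb E\langle A-I,\,A^2+Q-A\rangle+\mathbb E\langle J-A,\,rr^\top-J\rangle .$$
The first term on the right is at least $\bar\gamma-\mathbb E\operatorname{tr}Q\ge\bar\gamma-\epsilon$, because $\langle A,Q\rangle\ge0$. For the second, (9) gives $\mathbb E\|rr^\top-J\|^2\le K_u^2$. By (7) and Cauchy–Schwarz, that term is at least $-K_u\sqrt{2\epsilon}$. Hence $\bar\gamma\le\theta_u$.

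**Item 1.** For $\lambda\in[0,1/2]$, we have $\lambda\le4\lambda(1-\lambda)^2$ and $\lambda^2\le2\lambda(1-\lambda)^2$. For $\lambda>1/2$, we have $(1-\lambda)^2\le2\lambda(1-\lambda)^2$. Thus $\|A-P\|^2\le2\gamma$, and (8) gives
$$\mathbb E|r-PZ|^2\le\epsilon+2\theta_u\le3\theta_u .$$
This is item 1, since $\sigma\nabla\log p_\sigma(Y)=r-Z$.

**Item 2.** Given $(X,Z)$, the vector $(X'-X)/\sigma$ has mean $r$ and covariance $J$. Its second moment matrix given $X$ is therefore $A^2+A+Q$. The trace on the kernel of $P$ is at most $\operatorname{tr}Q+6\gamma$, whose mean is at most $7\theta_u$. On unit vectors in the range of $P$, the quadratic form is at least $\frac14+\frac12$.

**Item 3.** Put $t(x)^2=\mathbb E_Z|r-PZ|^2$. The triangle inequality gives $|\sqrt R-\sqrt{\operatorname{rank}P}|\le t$. Hence $|R-\operatorname{rank}P|\le2t\sqrt R+t^2$. Average this, using Cauchy–Schwarz and $\bar R\le K_u$. ∎

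### B.2 Proof of Corollary 1

Let $\eta=c\delta^2K^{-5/2}$ and $t=\delta^2/(16K^2)$. With exact residuals, (3) has mean $\mathcal E(u)$ and $L^2$ norm at most $4K$. Replacing $r$ by $\hat r$ changes each inner product by at most $2\eta\sqrt K+\eta^2$ in $L^1$. Thus
$$\mathbb E|\hat{\mathcal E}-\mathcal E(u)|\le4\big(K/\sqrt n+2\eta\sqrt K+\eta^2\big).$$
For suitable $C$ and $c$, this is at most $t/20$. By Markov's inequality, $|\hat{\mathcal E}-\mathcal E(u)|\le t/2$ with probability at least $9/10$.

On this event, $\mathcal E(u)\le t/2$ implies acceptance, and acceptance implies $\mathcal E(u)\le2t$. In the latter case, (2) and Jensen's inequality give
$$\int_u^{u+1}\theta_v\,dv\le2t+2K\sqrt t\le\delta .\qquad∎$$

### B.3 Bounding $K_u$ by a covering number

Among the $N$ centers, let $c$ be nearest to $X$ and $\hat c$ nearest to $Y$. Then $|\hat c-c|^2\le2\langle Y-c,\hat c-c\rangle$. It follows that
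$$|\hat c-X|/\sigma\le3+2\max_j|\langle Z,v_j\rangle|,$$
where the $v_j$ are the unit vectors from $c$ to the other centers. Conditional Jensen gives $\mathbb E|r|^4\le16\,\mathbb E|\hat c-X|^4/\sigma^4$, which is $O((1+\log N)^2)$. ∎

## C Omitted proofs in Section 5

Constants in this appendix may depend on $D$. Doubling points, tangent measures and facts (F1)–(F4) are described in Appendix D.

Since $B\le\Delta_d$, item 3 of Theorem 2 implies item 2. We prove $1\Rightarrow3$, $2\Rightarrow3$ and $3\Rightarrow1$.

### C.1 Localization

The following is a form of the mismatched estimation identity.

**Lemma 4.** *Let $\nu$ be a compactly supported probability measure. Suppose $\nu\le L\lambda$, where $L<\infty$ and $\lambda$ has polynomial growth. Then*
$$\int_0^\infty\mathbb E_{X\sim\nu,\,Z}\,|r^\nu_u-r^\lambda_u|^2\,du<\infty .$$

*Proof.* The function $k(u)=\mathbb E_{X\sim\nu,Z}[\psi^\nu_u-\psi_u^\lambda]$ is finite and at most $\log L$. The difference $r^\lambda-r^\nu$ is a function of $Y$, and $\mathbb E[r^\nu\mid Y]=0$. By (4),
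$$2k'(u)=\mathbb E\big[|r^\lambda|^2-|r^\nu|^2\big]=\mathbb E|r^\lambda-r^\nu|^2 .$$
Integrate in $u$. ∎

Both $\sqrt B$ and $\sqrt{\Delta_d}$ are 1-Lipschitz functions of the residual in Gaussian $L^2$. Lemma 4 therefore transfers finiteness of $\int B\,du$ and $\int\Delta_d\,du$ between $\nu$ and $\lambda$. The transfer holds both $\nu$-almost everywhere and in $\nu$-average.

### C.2 Item 1 implies item 3 and the limits

**Lemma 5.** *Let $f:\mathbb R^d\to\mathbb R^{D-d}$ be Lipschitz and compactly supported. Let $\lambda$ be the image of Lebesgue measure under $F(a)=(a,f(a))$. Then*
$$\int\!\!\int_0^\infty\Delta^\lambda_{d,u}(x)\,du\,\lambda(dx)<\infty .$$

*Proof.* If $d=0$ or $d=D$, the integrand vanishes. Otherwise, let constants depend also on the Lipschitz constant of $F$.

Fix $a$ and $\sigma$, and let $\phi_\sigma$ be the density of $\mathsf N(0,\sigma^2I_d)$. Set
$$L=\nabla(F*\phi_\sigma)(a),\qquad \zeta(h)=\frac{F(a+\sigma h)-F(a)}\sigma-Lh,\qquad \xi_t(h)=Lh+t\zeta(h).$$
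For $t\in[0,1]$, the maps $\xi_t$ are uniformly Lipschitz and vanish at $0$. Their first block is $h$, so $|\xi_t(h)|\ge|h|$.

Let $\pi_t(h\mid z)$ be the density proportional to $e^{V_t(h)}$, where $V_t=\langle z,\xi_t\rangle-|\xi_t|^2/2$. Let $q_t(z)$ be the mean of $\xi_t$ under it. Then $q_1=r^\lambda_u(F(a),\cdot)$, while $q_0$ is the projector onto the range of $L$.

On $|h|\le4|z|+1$, the function $V_t$ is $C(1+|z|)$-Lipschitz. Its normalizer is thus at least $c(1+|z|)^{-d}e^{V_t(h_0)}$ for every $|h_0|\le4|z|$. Also $V_t(0)=0$, and $V_t(h)\le-|h|^2/4$ when $|h|>4|z|$. Consequently,
$$\pi_t(h\mid z)\le C(1+|z|)^d\big(\mathbf 1\{|h|\le4|z|\}+e^{-|h|^2/4}\big). \tag{10}$$

Differentiating in $t$ gives
$$\partial_tq_t=\mathbb E_{\pi_t}\big[\zeta+(\xi_t-q_t)\langle z-\xi_t,\zeta\rangle\big].$$
By Cauchy–Schwarz and (10), $|\partial_tq_t|^2\le C(1+|z|)^C\,\mathbb E_{\pi_t}|\zeta|^2$. Integrate over $t$ and Gaussian $z$, using (10) again:
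$$\Delta^\lambda_{d,u}(F(a))\le C\int|\zeta(h)|^2e^{-c|h|^2}dh .$$

The remaining step is the $L^2$ case of Dorronsoro's (1985) estimate, which we verify directly. As a function of $a$, the nonzero block of $\sigma\zeta(h)$ is obtained from $f$ by the Fourier multiplier
$$e^{i\sigma\langle\omega,h\rangle}-1-i\sigma\langle\omega,h\rangle e^{-\sigma^2|\omega|^2/2}.$$
Its modulus is at most $C(1+|h|^2)\min\{\sigma^2|\omega|^2,1\}$. Moreover,
$$\int_0^\infty\sigma^{-3}\min\{\sigma^4|\omega|^4,1\}\,d\sigma=|\omega|^2 .$$
Since $|du|=2\,d\sigma/\sigma$, Plancherel's theorem bounds the integral in the lemma by $C\int\|\nabla f\|^2<\infty$. ∎

Assume item 1. By (F3), split each $E_i$, up to a null set, into countably many bounded sets $E'$ on Lipschitz graphs, each carrying a bounded density. A cutoff makes the graph function compactly supported. For $\nu=\mu(\cdot\mid E')$, we have $\nu\le L\lambda$ and $\nu\le L\mu$ for some $L$. Lemma 5 and two applications of Lemma 4 give item 3 with $d=d_i$.

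For the limits, apply (F1) to $\mu$ and to volume on $\mathcal M_i$. Almost every $x\in E_i$ is a $\mu$-density point of $E_i$, and a Lebesgue point at which the density is positive. At such a point, $\sigma^{-d_i}\mu_{x,\sigma}$ converges vaguely to a positive multiple of volume on the tangent space.

The residual of this limit at the origin is $P_xz$. Lemmas 8 and 9 give the limits of $r$, $R$ and $\mathsf N$. They also give
$$\mathsf F_u(x)=\frac{\int|\xi|^2e^{-|\xi|^2/2}\,d\mu_{x,\sigma}}{\int e^{-|\xi|^2/2}\,d\mu_{x,\sigma}}\longrightarrow d_i .$$
When $E=\mathbb R^D$, the moment bounds (9) allow averaging over $x$. This proves the limits of $\mathcal E(u)$ and $K_u$ stated in Section 4. ∎

### C.3 Item 2 implies item 3

It suffices to consider a bounded set $E'\subset E$ of positive mass on which $\int_0^\infty B\,du$ is bounded. Work with $\nu=\mu(\cdot\mid E')$. Lemma 4 gives $\int_0^\infty\bar B\,du<\infty$. Lemma 2 then gives
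$$\int_0^\infty\bar W\,du\le D+\int_0^\infty\bar B\,du<\infty .$$
Thus, for $\nu$-almost every $x$, the function $\kappa(u)=B_u(x)+W_u(x)$ is integrable on $[0,\infty)$. Fix such an $x$.

**Bounding the perturbation.** For a smooth scalar function $f$ of polynomial growth, integration by parts gives
$$\mathbb E[f^2|Z|^2]=D\,\mathbb Ef^2+2\,\mathbb E[f\langle Z,\nabla f\rangle].$$
By Young's inequality, $\mathbb E[f^2|Z|^2]\le2D\,\mathbb Ef^2+4\,\mathbb E|\nabla f|^2$. Applied to the coordinates of $r$, together with (7), this yields
$$\mathbb E_Z[|r|^2|Z|^2]\le C(\|A\|^2+\kappa).$$
Hence (5) reads
$$A'=A-A^2-\Xi,\qquad \|\Xi\|\le C(\sqrt\kappa\,\|A\|+\kappa).$$

**Boundedness.** Let $a=\operatorname{tr}A$. Since $A\succeq0$, we have $\|A\|\le a$ and $\operatorname{tr}A^2\ge a^2/D$. Young's inequality gives
$$a'\le a-\frac{a^2}{2D}+C\kappa .$$
So $a'\le C\kappa$ whenever $a\ge2D$, and $A$ is bounded on $[0,\infty)$. From now on, constants may depend on $x$.

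**Convergence of the spectrum.** Put $\varphi=\|A-A^2\|^2$. Then
$$\frac{d}{du}\operatorname{tr}\Big(\frac{A^2}2-\frac{A^3}3\Big)=\varphi-\langle A-A^2,\Xi\rangle\ge\frac\varphi2-C\kappa .$$
The trace is bounded, so $\varphi$ is integrable. Also $|\varphi'|\le C\sqrt\varphi\,\|A'\|\le C(\varphi+\kappa)$, so $\varphi\to0$.

For large $u$, no eigenvalue equals $1/2$. The spectral projector $P_u$ for eigenvalues above $1/2$ therefore has an eventually constant rank $d$. Since $\|A-P_u\|^2\le4\varphi$, (8) gives $\Delta_{d,u}(x)\le\kappa+4\varphi$ for large $u$. This is integrable. Lemma 4 transfers the conclusion to $\mu$. ∎

### C.4 Item 3 implies item 1

We use two lemmas about a probability measure $\nu$.

**Lemma 6.** *If $\int_0^\infty\Delta_{d,u}(x)\,du<\infty$, then $x$ is a doubling point. Every tangent measure at $x$ is a multiple of volume on a $d$-dimensional subspace.*

*Proof.* Given $u_j\to\infty$, choose $v_j\in[u_j,u_j+1]$ with $\Delta_{d,v_j}(x)\to0$. Along a subsequence, $v_j-u_j$ converges and the minimizing projectors converge to some $P$. Then $\nabla_z\psi_{v_j}(x,z)\to Pz$ in Gaussian $L^2$.

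By the Gaussian Poincaré inequality, $\psi_{v_j}$ converges in $L^2$ to $|Pz|^2/2$ after subtracting constants. A further subsequence converges almost everywhere, and hence everywhere by convexity. Therefore
$$\psi_{v_j}(x,z)-\psi_{v_j}(x,0)\to|Pz|^2/2 .$$
The left side is the log moment generating function of the probability measure proportional to $e^{-|\xi|^2/2}\nu_{x,\sigma}$ at level $v_j$. These measures thus converge weakly to $\mathsf N(0,P)$.

Removing the Gaussian weight shows that multiples of $\nu_{x,\sigma}$ converge vaguely to volume on the range of $P$. The same holds at levels $u_j$, because $v_j-u_j$ converges. Apply Lemma 9(c). ∎

For the next lemma, put $w(x')=e^{-|x'-x|/\rho}$ and write
$$[f]_{x,\rho}=\frac{\int fw\,d\nu}{\int w\,d\nu}.$$

**Lemma 7.** *Let $\tau_u=\int_u^\infty(B_v+W_v)\,dv$. If $v\ge u$ and $\sigma=e^{-u/2}\le\rho$, then*
$$\big\|[S_v]_{x,\rho}-[S_u]_{x,\rho}\big\|\le[\tau_u]_{x,\rho}+C\sigma/\rho .$$

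*Proof.* Consider any noise level $\sigma\le\rho$. Since $\mathbb E[\Theta\mid Y]=0$,
$$\mathbb E[w(X)\Theta]=\mathbb E[(w(X)-w(Y))\Theta].$$
The weight satisfies
$$|w(X)-w(Y)|\le\frac\sigma\rho|Z|e^{|Z|}w(Y),\qquad w(Y)\le e^{|Z|}w(X).$$
By (9), $\mathbb E[w(Y)\|\Theta\|^2]\le C\,\mathbb E[w(Y)|Z|^8]$. Cauchy–Schwarz and independence of $X$ and $Z$ now give
$$\|\mathbb E[w(X)\Theta]\|\le C(\sigma/\rho)\,\mathbb Ew(X).$$
Integrate the weighted average of (6), using $\int_u^\infty e^{-v/2}dv=2e^{-u/2}$. ∎

Now assume item 3. It suffices to treat a bounded set $E'\subset E$ of positive mass on which $d$ is constant and $\int_0^\infty\Delta_d\,du$ is bounded. Work with $\nu=\mu(\cdot\mid E')$. Lemmas 4 and 2 give
$$\int_0^\infty\bar\Delta_{d,u}\,du<\infty,\qquad \tau_0\in L^1(\nu).$$

**Step 1: the tangent plane is unique.** By (9), $S_v$ is bounded in $L^2(\nu)$. Let $S_\infty$ be a weak limit along some sequence $v\to\infty$. Lemma 7 holds with $S_\infty$ in place of $S_v$.

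For $f\in L^1(\nu)$, we have $[f]_{x,\rho}\to f(x)$ almost everywhere as $\rho\to0$. To see this, write
$$w=\int_0^\infty\mathbf 1_{\mathbb B(x,t)}\,e^{-t/\rho}\,\frac{dt}\rho .$$
For small $t_0$, (F1) handles the radii $t\le t_0$. Larger radii contribute $O(e^{-t_0/\rho})$, which is negligible next to $\int w\,d\nu\ge e^{-t_0/(2\rho)}\nu(\mathbb B(x,t_0/2))$.

Fix $x$ such that this convergence holds for $S_\infty$ and every $\tau_n$ with $n\in\mathbb N$, such that $\tau_0(x)<\infty$, and such that Lemma 6 applies. Almost every $x$ qualifies.

Suppose scales $\rho_j\to0$ give a tangent measure on the range of a projector $P$. Fix $L\ge1$, and let $u_j$ correspond to $\sigma_j=\rho_j/L$. The flat limit has $S=P$ at every point of its support. Lemmas 8 and 9 therefore give $[S_{u_j}]_{x,\rho_j}\to P$. By monotonicity,
$$\limsup_j\,[\tau_{u_j}]_{x,\rho_j}\le\inf_n\tau_n(x)=0 .$$
Lemma 7 yields $\|S_\infty(x)-P\|\le C/L$. As $L$ is arbitrary, all tangent measures at $x$ have the same projector $P(x)=S_\infty(x)$.

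**Step 2: Lipschitz graphs.** We use a standard cone argument. Put $c_0=30^{-d}/2$. By Step 1, almost all points are covered by countably many sets $H$ of the following kind. There are a rank-$d$ projector $P_0$ and a radius $\rho_0>\operatorname{diam}H$ such that, for all $x\in H$ and $\rho\le\rho_0$,
$$\|P(x)-P_0\|\le\tfrac1{10},\qquad \nu(\mathbb B(x,\rho/10))\ge c_0\,\nu(\mathbb B(x,3\rho)), \tag{11}$$
$$\nu\big\{x'\in\mathbb B(x,2\rho):|(I-P(x))(x'-x)|\ge\rho/10\big\}<c_0\,\nu(\mathbb B(x,2\rho)). \tag{12}$$

Take distinct $x,y\in H$, and let $\rho=|x-y|$. Suppose $|(I-P_0)(y-x)|\ge\rho/2$. Then $\mathbb B(y,\rho/10)$ lies in the set in (12). Since $\mathbb B(x,2\rho)\subset\mathbb B(y,3\rho)$, this contradicts (11) at $y$.

Hence $|(I-P_0)(y-x)|\le|P_0(y-x)|$ on $H$. By Lipschitz extension, $H$ lies on a $d$-dimensional Lipschitz graph.

**Step 3: absolute continuity.** Suppose one of these graphs contains a set $H$ with $\mathcal H^d(H)=0<\nu(H)$. Then $d\ge1$, and by inner regularity we may take $H$ compact. Replace $\nu$ by $\nu(\cdot\mid H)$. Lemma 4 preserves $\int_0^\infty\bar\Delta_d\,du<\infty$.

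Since $A\succeq0$, every rank-$d$ projector satisfies
$$\mathbb E_Z|r-PZ|^2=R-2\operatorname{tr}(PA)+d\ge R-2\operatorname{tr}A+d .$$
By (9), $\mathbb E\operatorname{tr}A=\bar R$. Thus $\bar R\ge d-\bar\Delta_d$, and (4) gives
$$\mathbb E\psi_u(X,Z)\le C+d\log\sigma\qquad(u\ge0). \tag{13}$$

On the other hand, $H$ is a Lipschitz image of a compact Lebesgue-null subset of $\mathbb R^d$. It can therefore be partitioned into $N(\sigma)=o(\sigma^{-d})$ Borel sets of diameter at most $\sigma$. Convexity of $\psi$ in $z$ gives
$$\mathbb E\psi_u(X,Z)\ge\mathbb E\psi_u(X,0)\ge\mathbb E\log\nu(\mathbb B(X,\sigma))-\tfrac12\ge-\log N(\sigma)-\tfrac12 .$$
The last step bounds the entropy of the partition by $\log N(\sigma)$. This contradicts (13) as $\sigma\to0$.

So the original $\nu$ is carried by countably many Lipschitz graphs and is absolutely continuous with respect to $\mathcal H^d$ on each. Fact (F3) gives item 1, which completes the proof of Theorem 2. ∎

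### C.5 Proof of Theorem 3

Infinite limits are excluded almost everywhere by Fatou's lemma and $\bar R\le D$.

Let $\nu$ be a nonzero measure of polynomial growth on $\mathbb R^k$, and let $g$ be as in Appendix D. Convexity and the inequality $\langle z,\xi\rangle-|\xi|^2/2\le|z|^2-|\xi|^2/4$ give
$$\log g(x,\sigma)\le\mathbb E_Z\psi_u(x,Z)\le k+\log g(x,\sqrt2\sigma). \tag{14}$$
Suppose $R_u(x)\to s<\infty$. By (4), the middle term has bounded increments over bounded intervals of $u\ge0$. So (14) shows that $x$ is a doubling point. The middle term also equals $(s+o(1))\log\sigma$. By (F2) and the first inequality in (14), $s\le k$ at almost every such point.

Call $\nu$ *$s$-uniform* if $R^\nu_u(y)=s$ for all $u\in\mathbb R$ and all $y\in\operatorname{supp}\nu$.

**Existence of an $s$-uniform measure.** By the theorems of Egorov and Lusin, almost all points where $R^\mu_u$ converges lie in compact sets $H$ on which the convergence is uniform and the limit is continuous. Let $x$ be a density point of such an $H$, with limit $s$. Let $\nu$ be a tangent measure at $x$, along levels $u_j$.

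For $y\in\operatorname{supp}\nu$, Lemma 9(b) provides $y_j\to y$ with $x+\sigma_jy_j\in H$. Lemma 8 and the scaling identity (15) give
$$R^\nu_v(y)=\lim_jR^\mu_{u_j+v}(x+\sigma_jy_j)=s .$$

**Dimension reduction.** Let $k\le D$ be the smallest dimension that carries an $s$-uniform measure $\nu$. We know that $s\le k$. Suppose $s<k$, and consider
$$f(y)=R_0^\nu(y)-s=\mathbb E|m_1^\nu(y+Z)-y|^2-s .$$
The denoiser $m_1^\nu$ has linear growth, so Gaussian convolution makes $f$ real analytic. By (F4), $f$ is not identically zero.

Each zero of $f$ has finite order. It thus lies in one of the countably many smooth hypersurfaces
$$\{\partial^\alpha f=0,\ \nabla\partial^\alpha f\ne0\}.$$
Since $f$ vanishes on $\operatorname{supp}\nu$, one such hypersurface $\mathcal M$ has positive $\nu$-mass. Take a tangent measure at a density point of $\mathcal M\cap\operatorname{supp}\nu$. By the preceding argument, it is $s$-uniform. By Lemma 9(b), it is supported on the tangent hyperplane of $\mathcal M$.

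Lemma 1 identifies it with an $s$-uniform measure on $\mathbb R^{k-1}$. This contradicts minimality, so $s=k$. ∎

## D Helper lemmas

**Standard facts.** We use (F1)–(F3) from Mattila (1995, Chapters 2 and 15), and (F4) from Lehmann and Casella (1998, Chapter 5).

- **(F1)** For a Radon measure $\nu$ on $\mathbb R^k$ and $f\in L^1_{\rm loc}(\nu)$, the average of $|f-f(x)|$ over $\mathbb B(x,\rho)$ tends to zero for $\nu$-almost every $x$. In particular, almost every point of a Borel set is a density point of that set.
- **(F2)** For such $\nu$, we have $\liminf_{\rho\to0}\rho^{-k}\nu(\mathbb B(x,\rho))>0$ almost everywhere.
- **(F3)** A $d$-dimensional $C^1$ submanifold is covered by countably many $d$-dimensional Lipschitz graphs. Such a graph is covered, up to an $\mathcal H^d$-null set, by countably many $d$-dimensional $C^1$ submanifolds.
- **(F4)** Every measurable $m:\mathbb R^k\to\mathbb R^k$ satisfies $\sup_y\mathbb E|m(y+Z)-y|^2\ge k$.

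**Growth and continuity.** Call a family of measures *tame* if there are constants $C,a,c>0$ such that every member satisfies
$$\nu(\mathbb B(0,\rho))\le C\rho^a\quad(\rho\ge1),\qquad \int e^{-|x|^2/2}d\nu\ge c .$$
A single nonzero measure of polynomial growth forms a tame family.

**Lemma 8.** *Consider a tame family, with $u$ in a compact interval.*

*(a) Uniformly over the family, $|\psi_u(x,z)|\le C(1+|x|+|z|)^2$. The $p$-th absolute moment of the tilted law is at most $C_p(1+|x|+|z|)^p$.*

*(b) Every sequence has a vaguely convergent subsequence, with a nonzero limit of polynomial growth. Along it, integrals of continuous, exponentially decaying functions converge. Also $r$, $S$ and $R$ converge locally uniformly, and $r_u(x,\cdot)$ converges in Gaussian $L^2$.*

*Proof.* The two defining bounds put a fixed positive mass in a fixed ball. With $y=x+\sigma z$, it follows that
$$\int e^{-|x'-y|^2/2\sigma^2}\nu(dx')\ge e^{-C(1+|y|)^2},\qquad \int e^{-|x'-y|^2/4\sigma^2}\nu(dx')\le C(1+|y|)^a .$$
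These bound $\psi$. They also bound the tilted expectation of $e^{|\xi-z|^2/4}$ by $e^{C(1+|y|)^2}$. Markov's inequality gives the moment bounds.

For (b), local mass bounds give vague compactness. The growth bound makes the tails of exponentially decaying integrands uniformly small. Hence the limit is nonzero, and the numerator and denominator defining $r$ converge locally uniformly. Part (a) and dominated convergence give the remaining claims. ∎

**Tangent measures.** For a nonzero measure $\nu$ of polynomial growth, let
$$g(x,\sigma)=\int e^{-|x'-x|^2/2\sigma^2}\nu(dx').$$
Call $x$ a *doubling point* if $\limsup_{\sigma\to0}g(x,2\sigma)/g(x,\sigma)<\infty$. Put $\hat\nu_\sigma=\nu_{x,\sigma}/g(x,\sigma)$. A *tangent measure* at $x$ is a vague limit of $\hat\nu_{\sigma_j}$ with $\sigma_j\to0$. The definitions give
$$r^{\hat\nu_\sigma}_v(y,z)=r^\nu_{u+v}(x+\sigma y,z). \tag{15}$$

**Lemma 9.**

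*(a) At a doubling point, the family $\{\hat\nu_\sigma:\sigma\le1\}$ is tame.*

*(b) Suppose that this point is also a density point of $H$, and that $\hat\nu_{\sigma_j}\to\nu'$ with $\sigma_j\to0$. Every $y\in\operatorname{supp}\nu'$ is a limit of points $y_j$ with $x+\sigma_jy_j\in H$.*

*(c) Let $\nu$ be a probability measure. Suppose every sequence $\sigma_j\to0$ has a subsequence along which multiples of $\nu_{x,\sigma_j}$ converge vaguely to volume on a $d$-dimensional subspace. Then $x$ is a doubling point, and its tangent measures are multiples of these limits.*

*Proof.* (a) Combine doubling at scales below $1$ with polynomial growth above $1$. This gives $g(x,\rho\sigma)\le C\rho^ag(x,\sigma)$ for some $C,a$ and all $\sigma\le1\le\rho$. Now use
$$\hat\nu_\sigma(\mathbb B(0,\rho))\le e^{1/2}\,\frac{g(x,\rho\sigma)}{g(x,\sigma)},\qquad \int e^{-|\xi|^2/2}d\hat\nu_\sigma=1 .$$

(b) Each open ball around $y$ eventually has $\hat\nu_{\sigma_j}$-mass bounded away from zero. By (a) and the density assumption, the mass of its part outside $(H-x)/\sigma_j$ tends to zero. The ball therefore eventually meets $(H-x)/\sigma_j$.

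(c) The assumption gives $\nu(\mathbb B(x,2\rho))/\nu(\mathbb B(x,\rho))\to2^d$ as $\rho\to0$. Since $\nu$ is finite, the ratio is bounded over all $\rho>0$. The identity
$$g(x,\sigma)=\int_0^\infty\nu(\mathbb B(x,\sigma t))\,te^{-t^2/2}\,dt$$
shows that $x$ is a doubling point. By (a) and Lemma 8, its tangent measures are nonzero. Two nonzero vague limits of multiples of the same sequence are proportional, which proves the last claim. ∎
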